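\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\epsilon}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Fill}{Fill}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{The Limit of Convexity Based Isoperimetry in Every Codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive function $f$ on a convex set in $\R^n$ is $(1/\beta)$-harmonic-concave if $f^{-1/\beta}$ is convex. Chandrasekaran, Deshpande and Vempala showed that this condition guarantees an isoperimetric inequality for hypersurfaces exactly when $\beta\ge n-1$. We find the corresponding limit for surfaces of every dimension $1\le m\le n-1$: it is $\beta=m$, whatever the ambient dimension. Suppose the support has diameter $D$ and lies within distance $R\le D$ of an $(n-m-1)$-dimensional flat. If $\beta\ge m$, then every relative $m$-cycle bounds a real chain whose weighted volume is at most that of the cycle, times $R$, times a polynomial in $n$, $\log(D/R)$ and $\log(\sup f/\inf f)$. For every $\be<m$ this fails. With $D$ in place of $R$, the factor can still be exponential in $m-\beta$, up to a polynomial in $n$. For $\beta\ge m+2$, which includes all logconcave and Cauchy densities restricted to convex sets, the factor is $O(\sqrt{n-m})$. The main tool is an inequality for high moments of a differential form on a random plane, which takes the place of the localization lemma.
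\end{abstract}

\section{Introduction}

The analysis of geometric random walks rests on the principle that a convexity condition on a density rules out bottlenecks. For logconcave densities the principle goes back to \cite{DF91,LS93,KLS95}, and its sharp form, the KLS conjecture, is now a theorem (see \cite{BKL26}). Chandrasekaran, Deshpande and Vempala asked how far the condition can be weakened.

Let $K\subseteq\R^n$ be open and convex. A function $f:K\to(0,\infty)$ is \emph{$(1/\beta)$-harmonic-concave} if $f^{-1/\beta}$ is convex. The condition weakens as $\beta>0$ decreases, and logconcave functions satisfy it for all $\beta$. Write $\pi_f$ for the distribution with density proportional to $f$.

\begin{theorem}[\cite{CDV09}]\label{thm:cdv}
If $f$ is $(1/(n-1))$-harmonic-concave and $K$ has diameter $D$, then every measurable partition $S_1,S_2,S_3$ of $K$ satisfies
\[
\pi_f(S_3)\ge \frac{d(S_1,S_2)}{D}\min\{\pi_f(S_1),\pi_f(S_2)\}.
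\]
\end{theorem}

They also showed that every $\beta<n-1$ allows exponentially narrow bottlenecks. This seems to leave the range $0<\beta<n-1$ without any isoperimetry. But the number $n-1$ has two readings: it is one less than the dimension of the space, and it is the dimension of the surface that makes the cut. We show that the second reading is the right one. Each class with $\beta=m\in\{1,\dots,n-1\}$ is the limit of isoperimetry for surfaces of dimension $m$. For example, ordinary harmonic concavity ($1/f$ convex) is the limit for curves in every $\R^n$.

\subsection{From cuts to cycles}

A surface of codimension two or more does not separate space, so the isoperimetric question is whether a small surface must be the boundary of a small one. Throughout, $1\le m\le n-1$ and $k=n-m$.

The reader may think of an oriented $m$-dimensional surface $Z$ whose boundary lies in $\partial K$, with weighted volume $M_f(Z)=\int_Z f$. In general we use currents. The norm $|\chi|$ of a form is its \emph{comass}, its largest value on an orthonormal tuple. A \emph{test form} is smooth with compact support in $K$. A real \emph{$m$-chain} is a linear functional $Z$ on test $m$-forms for which
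\[
M_f(Z)=\sup\{Z(\chi):|\chi|\le f\}
\]
is finite. Its boundary is given by $\partial Z(\chi)=Z(d\chi)$, and $Z$ is a \emph{relative cycle} if $\partial Z=0$. Set
\[
\Fill_f(Z)=\inf\{M_f(A): A\text{ is a real $(m+1)$-chain},\ \partial A=Z\}.
\]
If $m=n-1$ and $Z$ is the boundary of $S$ in $K$, the fillings are the functions $1_S-c$, so $\Fill_f(Z)=\min\{\int_Sf,\int_{K\setminus S}f\}$. Theorem \ref{thm:cdv} thus gives $\Fill_f(Z)\le D\,M_f(Z)$ in this case.

In codimension $k$ the natural length scale ignores the $k-1$ longest directions of $K$. We say that $K$ has \emph{$m$-radius at most $R$} if it lies within distance $R$ of an affine subspace of dimension $k-1$. One can always take $R=D$, and for hypersurfaces the $m$-radius is the circumradius.

\subsection{Earlier work}

For hypersurfaces, Bobkov \cite{Bob07} treated Borell's convex measures with $\beta>n$. Milman \cite{Mil17} treated weighted manifolds in a range that corresponds to $\beta>n-1$, and Wylie \cite{Wyl17} proved a splitting theorem at its endpoint. The proof of Theorem \ref{thm:cdv} uses the localization lemma \cite{LS93}. That method is not available for $k\ge2$, since a typical segment does not meet the cycle.

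Filling inequalities go back to Federer and Fleming \cite{FF60}. They are dual to bounds on primitives of forms; see \cite{Sik05}. On convex domains, the averaged cone construction of Iwaniec and Lutoborski \cite{IL93} gives such bounds, with constants exponential in the dimension. Weighted versions appear in \cite{GK19}. In $L^2$, Savo \cite{Sav11} showed that the first eigenvalue on $k$-forms of a convex body is governed by the $k$-th axis of its John ellipsoid, which motivates the $m$-radius. Weighted Bochner--Reilly formulas for forms can be found in \cite{EM25}. We know of no earlier work that determines the concavity threshold for filling in any codimension $k\ge2$.

\subsection{Our results}

Our main result is an isoperimetric inequality at $\beta=m$. The letter $C$ always denotes an absolute constant.

\begin{theorem}\label{thm:main}
Let $K$ have diameter $D<\infty$ and $m$-radius at most $R\le D$. Let $f$ be $(1/m)$-harmonic-concave on $K$ with $0<\inf f\le\sup f<\infty$, and put
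\[
\ell=\log\frac{2nD}{R}+\frac1m\log\frac{\sup f}{\inf f}.
\]
Then every relative $m$-cycle $Z$ satisfies $\Fill_f(Z)\le C(n\ell)^{3/2}R\,M_f(Z)$.
\end{theorem}

No smoothness of $f$, $K$ or $Z$ is assumed, and $K$ may be arbitrarily thin. For $k=1$, Theorem \ref{thm:cdv} has a better constant. Our next theorem shows that the exponent cannot be lowered.

\begin{theorem}\label{thm:limit}
Let $0<\beta<m$. There are a convex set $K\subseteq\R^n$, a $(1/\beta)$-harmonic-concave function $f$ on $K$ and a flat $m$-dimensional disc $Z$, which is a relative cycle, of each of the following kinds.
\begin{enumerate}
\item[(a)] For any given $T\ge4$: the $m$-radius is at most $1$, $D\le4T^m$, $\sup f/\inf f\le T^{m+1}$, and
\[
\Fill_f(Z)\ge 4^{-m-2}\,T^{m-\beta}M_f(Z).
\]
\item[(b)] $\log(\sup f/\inf f)\le10km$, and
\[
\Fill_f(Z)\ge\frac{(5/4)^{m-\beta}}{300k^{3/2}}\,D\,M_f(Z).
\]
\end{enumerate}
\end{theorem}

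In (a) we have $\ell=O(\log n+m\log T)$. So the conclusion of Theorem \ref{thm:main} fails for every $\beta<m$, already in fixed dimension. Part (b) shows that its special case $R=D$ fails once $m-\beta\ge C\log n$.

Slightly above the threshold, the dependence on $n$ and $\ell$ disappears.

\begin{theorem}\label{thm:cauchy}
Let $K$, possibly unbounded, have $m$-radius at most $R$. If $f$ is $(1/(m+1+\eps))$-harmonic-concave on $K$ with $0<\eps\le1$, then every relative $m$-cycle $Z$ satisfies
\[
\Fill_f(Z)\le \frac{C\sqrt k}{\eps}\,R\,M_f(Z).
\]
\end{theorem}

A Cauchy density $(1+|A(x-x_*)|^2)^{-(n+1)/2}$ has $\beta=n+1\ge m+2$. Hence the bound $C\sqrt k\,R$ holds for it in every codimension, as it does for every logconcave density. The following table collects these results.

\begin{center}
\begin{tabular}{|c|c|}
\hline
Class of $f$ & Worst case of $\Fill_f(Z)/(R\,M_f(Z))$ for $m$-cycles\\
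\hline
Logconcave, Cauchy & $O(\sqrt k)$\\
$\beta=m+1+\eps$, $0<\eps\le1$ & $O(\sqrt k/\eps)$\\
$\beta=m$ & $O((n\ell)^{3/2})$\\
$\beta<m$ & exponential in $\ell$, for fixed $n$ and $\beta$\\
\hline
\end{tabular}
\end{center}

By duality, the upper bounds reduce to bounding a closed $k$-form $\sigma$ by its weighted divergence. Bochner's formula does this when $-\log f$ is convex. Here the Hessian of $-\log f$ can have one negative direction, which the gradient term in the formula has to pay for. The classical inequality $\|\nabla\sigma\|_2^2\ge\|\dv\sigma\|_2^2/(m+1)$ of Gallot and Meyer \cite{GM75} pays for it when $\beta\ge m+1$. We replace the Euclidean norm of $\sigma$ by its $p$-th moment on a random $k$-plane, and show that $m+1$ improves to $m+4mk/p$ (Lemma \ref{lem:kato}). This is the source of the threshold.

\section{Preliminaries}

We identify vectors with $1$-forms and write $\iota_h$ for contraction with $h$. We place the origin on the flat that defines $R$. Then $|Px|\le R$ on $K$, for an orthogonal projection $P$ of rank $m+1$.

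For a matrix $A$, let $(A_*\sigma)(h_1,\dots,h_j)=\sum_i\sigma(h_1,\dots,Ah_i,\dots,h_j)$. For an orthonormal basis $(e_j)$ and a smooth weight $w=e^{-W}$, let
\[
\dv\sigma=\sum_j\iota_{e_j}\partial_{e_j}\sigma,\qquad \dv_w\sigma=\dv\sigma-\iota_{\nabla W}\sigma .
\]
We use $d\dv+\dv d=\Delta$ and Cartan's formula
\begin{equation}\label{eq:cartan}
d\iota_Y\sigma+\iota_Yd\sigma=\partial_Y\sigma+(\nabla Y)_*\sigma ,
\end{equation}
where $\nabla Y$ is the Jacobian matrix. The Hodge star preserves comass. On an orthonormal basis of a subspace $E$, the form $h\wedge\alpha$ has absolute value at most $|h_E||\alpha|$, where $h_E$ is the projection of $h$ to $E$.

Let $K_1$ be a compact convex body with smooth boundary and outer normal $\nu$. A form $\sigma$ is \emph{admissible} if it is smooth on $K_1$ and $\iota_\nu\sigma=\iota_\nu d\sigma=0$ on $\partial K_1$. Extend $\nu$ as the gradient of the signed distance, so that $\nabla\nu\succeq0$. Since $\iota_\nu\sigma$ vanishes on the boundary, \eqref{eq:cartan} gives, for admissible $\sigma$,
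\begin{equation}\label{eq:bdry}
\partial_\nu\sigma=-(\nabla\nu)_*\sigma+\nu\wedge\partial_\nu(\iota_\nu\sigma)\quad\text{on }\partial K_1 .
\end{equation}
We need one standard fact from elliptic theory \cite{Sch95,Tay11}. An operator equal to $\Delta$ plus smooth lower order terms, with these (absolute) boundary conditions, is Fredholm of index zero, and smooth data give smooth solutions.

\begin{lemma}\label{lem:dual}
Let $Z$ be a relative $m$-cycle.
\begin{enumerate}
\item[(i)] $\Fill_f(Z)=\sup\{Z(\chi):\chi\text{ a test form},\ |d\chi|\le f\}$.
\item[(ii)] Let $\chi$ be a test form. Let $\chi'$ be measurable with compact support in $K$, with $|\chi'|\le Bf$ and $d\chi'=d\chi$ as distributions. Then $Z(\chi)\le B\,M_f(Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The fillings of $Z$ are the extensions of $d\chi\mapsto Z(\chi)$ that are bounded in the norm $\sup|\cdot|/f$. So (i) is the Hahn--Banach theorem. For (ii), mollify both forms. Their difference becomes a closed test form of degree $m<n$ on a convex set. It is therefore the differential of a test form, and $Z$ vanishes on it. As $f$ is continuous and positive, the mollified $\chi'$ has norm at most $(B+o(1))f$. Pass to the limit.
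\end{proof}

\begin{lemma}\label{lem:hodge}
Let $\chi$ be a smooth $m$-form supported in the interior of $K_1$, and let $w$ be smooth and positive on $K_1$. There is a closed admissible $k$-form $\sigma$ with $|\dv_w\sigma|=|d\chi|/w$ such that $\chi'=1_{K_1}{*}(w\sigma)$ satisfies $d\chi'=d\chi$ on $\R^n$.
\end{lemma}

\begin{proof}
By Stokes' theorem, $\theta=w^{-1}{*}d\chi$ is orthogonal in $L^2(w)$ to all closed $(k-1)$-forms. The operator $d\dv_w+\dv_wd$ is symmetric on admissible forms, and integration by parts shows that its kernel consists of closed forms. Hence $d\dv_w\alpha+\dv_wd\alpha=\theta$ for an admissible $\alpha$. Put $\sigma=d\alpha$. Then $\theta-\dv_w\sigma$ is both closed and orthogonal to closed forms, so it vanishes. Since $\iota_\nu\sigma=0$, the identity $\dv(1_{K_1}w\sigma)={*}d\chi$ holds on $\R^n$. This is the claim, after changing the sign of $\sigma$ if necessary.
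\end{proof}

\section{Isoperimetry}

We begin with two lemmas about a $k$-form $\sigma$ at a single point. Let $e_1,\dots,e_n$ be a uniformly random orthonormal basis and let $p\ge4$ be even. The indices $i,l$ range over $1,\dots,k$, and the index $a$ over the other $m$ values. For a vector $h$ and a $(k-1)$-form $\alpha$ put
\[
u=\sigma(e_1,\dots,e_k),\qquad h_j=\langle h,e_j\rangle,\qquad \alpha_i=(e_i\wedge\alpha)(e_1,\dots,e_k).
\]
Let $u_{ia}$ be $u$ with $e_i$ replaced by $e_a$. The symbol $\partial_j$ differentiates in the direction $e_j$ with the basis held fixed. Then
\begin{equation}\label{eq:comp}
(\iota_h\sigma)_i=h_iu+\sum_ah_au_{ia},\qquad (\dv\sigma)_i=\partial_iu+\sum_a\partial_au_{ia}.
\end{equation}

Let $X_{ia}$ be the derivative along the rotation of the basis with $\dot e_i=e_a$ and $\dot e_a=-e_i$. Rotation invariance gives $\E X_{ia}F=0$ for every smooth function $F$ of the basis. Since forms are alternating,
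\begin{equation}\label{eq:rules}
\begin{gathered}
X_{ia}u=u_{ia},\qquad X_{ia}u_{la}=-\delta_{il}u,\qquad X_{ia}\partial_au=\partial_au_{ia}-\partial_iu,\\
X_{ia}\alpha_l=-X_{la}\alpha_i,\qquad X_{la}X_{ia}\alpha_l=\alpha_i\quad(l\ne i).
\end{gathered}
\end{equation}
In particular $X_{ia}\alpha_i=0$. The last rule follows from the one before it, because $\alpha_i$ is linear in $e_l$ and does not involve $e_a$. Define
\[
\langle\alpha,\alpha'\rangle_\sigma=\frac{p-1}{p-1+m}\,\E\,u^{p-2}\sum_i\alpha_i\alpha'_i,
\qquad
S(A)=\E\,u^{p-1}(A_*\sigma)(e_1,\dots,e_k),
\]
and let $\norm{\cdot}_\sigma$ be the associated seminorm.

\begin{lemma}\label{lem:moments}
The following hold.
\begin{enumerate}
\item[(i)] $\langle\alpha,\iota_h\sigma\rangle_\sigma=\E\,u^{p-1}\sum_ih_i\alpha_i=\E\,u^{p-1}(h\wedge\alpha)(e_1,\dots,e_k)$.
\item[(ii)] $S(hh^T)=\norm{\iota_h\sigma}_\sigma^2\le|h|^2\,\E u^p$. Also $S(A)\ge0$ for $A\succeq0$, and $S(P)\ge\E u^p$.
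\item[(iii)] $|\sigma|^p\le(1+p)^{km}\,\E u^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $X_{ia}h_a=-h_i$, integration by parts gives $(p-1)\E\,u^{p-2}u_{ia}\alpha_ih_a=\E\,u^{p-1}\alpha_ih_i$. Sum over $i$ and $a$ and use \eqref{eq:comp}.

(ii) We have $(hh^T)_*\sigma=h\wedge\iota_h\sigma$, so (i) gives the equality, and positivity follows by linearity. If $|h|=1$ and $r$ is the reflection in $h^\perp$, then $h\wedge\iota_h\sigma=(\sigma-r^*\sigma)/2$. H\"older's inequality and invariance now give $S(hh^T)\le\E u^p$. The identity matrix has $S=k\,\E u^p$, and it exceeds $P$ by a sum of $k-1$ rank one projections. Thus $S(P)\ge\E u^p$.

(iii) Let $\mu_j$ be the $p$-th moment of the length of a standard Gaussian vector in $\R^j$. For independent standard Gaussian vectors $g_1,\dots,g_k$ in $\R^n$, Gram--Schmidt gives $\E\,\sigma(g_1,\dots,g_k)^p=\E u^p\prod_i\mu_{m+i}$. Condition on the projections of the $g_i$ to a plane on which $\sigma$ attains its comass. By multilinearity and Jensen's inequality, the same expectation is at least $|\sigma|^p\prod_i\mu_i$. Finally, $\mu_{j+1}\le\mu_{j+2}=(1+p/j)\mu_j$.
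\end{proof}

Comparisons such as (iii) were studied in general by Barvinok \cite{Bar02}. The next lemma is the key step.

\begin{lemma}\label{lem:kato}
Every smooth $k$-form satisfies, at each point,
\[
\norm{\dv\sigma}_\sigma^2\le\Big(m+\frac{4mk}{p}\Big)(p-1)\,\E\,u^{p-2}|\nabla u|^2 .
\]
\end{lemma}

\begin{proof}
Put $\alpha=\dv\sigma$, $z_a=\sum_i\alpha_iu_{ia}$, and
\[
I=\E\,u^{p-2}\sum_i\alpha_i^2,\qquad J=\E\,u^{p-4}\sum_az_a^2 .
\]
By \eqref{eq:comp} and \eqref{eq:rules}, $\alpha_i=(m+1)\partial_iu+\sum_aX_{ia}\partial_au$. Integrating by parts,
\[
I=(m+1)\,\E\,u^{p-2}\sum_i\alpha_i\partial_iu-(p-2)\,\E\,u^{p-3}\sum_az_a\partial_au .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
I^2\le\big[(m+1)^2I+(p-2)^2J\big]\,\E\,u^{p-2}|\nabla u|^2 .
\end{equation}
We bound $J$ by two more integrations by parts. First,
\[
(p-3)J=\sum_{i,a}\E\,X_{ia}(u^{p-3})\alpha_iz_a=mI-H,\qquad
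H=\sum_{i,l,a}\E\,u^{p-3}u_{la}\,\alpha_iX_{ia}\alpha_l .
\]
Second,
\begin{align*}
(p-2)H&=-\sum_{i,l,a}\E\,u^{p-2}\big[(X_{la}\alpha_i)(X_{ia}\alpha_l)+\alpha_iX_{la}X_{ia}\alpha_l\big]\\
&=\sum_{i,l,a}\E\,u^{p-2}(X_{ia}\alpha_l)^2-m(k-1)I\;\ge\;-m(k-1)I .
\end{align*}
The sum of squares has the favorable sign because of the antisymmetry in \eqref{eq:rules}. We conclude that $(p-2)(p-3)J\le m(p+k-3)I$. So the bracket in \eqref{eq:cs} is at most $I$ times
\[
(m+1)^2+m(p-2)+mk\,\frac{p-2}{p-3}\le m(p-1+m)+4mk .
\]
Divide \eqref{eq:cs} by $I$, which we may assume is positive, and multiply by $(p-1)/(p-1+m)$.
\end{proof}

\subsection{Isoperimetry of $(1/m)$-harmonic-concave functions}

We first prove an $L^p$ estimate just above the threshold.

\begin{prop}\label{prop:lp}
Let $V$ be smooth, positive and convex on $K_1$, and suppose $|Px|\le R$ there. Let $0<\eps\le1$, $\beta=m+\eps$ and $\kappa=\eps/(36R^2)$. Let $w$ be the probability density on $K_1$ proportional to $V^{-\beta}e^{-\kappa|Px|^2/2}$. If $p\ge16nm/\eps$ is even, then every closed admissible $k$-form satisfies
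\[
\Big(\int_{K_1}|\sigma|^pw\Big)^{1/p}\le 15\,(1+p)^{km/p}\,\frac{\sqrt{pm}}{\eps}\,R\,\sup|\dv_w\sigma| .
\]
\end{prop}

\begin{proof}
Write $w=e^{-W}$, $v=\nabla V/V$ and $\theta=\dv_w\sigma$. In this proof $S$ and $\langle\cdot,\cdot\rangle_\sigma$ are also integrated against $w$. Put
\[
N=\int\E u^p\,w,\qquad G=(p-1)\int\E\,u^{p-2}|\nabla u|^2\,w .
\]
Since $\sigma$ is closed, \eqref{eq:cartan} gives $d\theta=\Delta\sigma-\partial_{\nabla W}\sigma-(\nabla^2W)_*\sigma$. Evaluate this on $e_1,\dots,e_k$, where the left side becomes $\sum_i\partial_i\theta_i$. Multiply by $u^{p-1}w$, integrate by parts in $x$, and take expectations.

Two boundary terms arise. The term $\E\,u^{p-1}\sum_i\nu_i\theta_i$ vanishes by Lemma \ref{lem:moments}(i), since $\iota_\nu\sigma=0$. The term $\E\,u^{p-1}\partial_\nu u$ is nonpositive by \eqref{eq:bdry} and Lemma \ref{lem:moments}(i),(ii). Using (i) once more for the derivative of $w$, we obtain
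\begin{equation}\label{eq:bochner}
G+S(\nabla^2W)\le(p-1)\int\E\,u^{p-2}\sum_i\theta_i\partial_iu\;w-\langle\theta,\iota_{\nabla W}\sigma\rangle_\sigma .
\end{equation}

Let $\delta=\eps/(8m)$, so that $\beta=m(1+8\delta)$. Lemma \ref{lem:kato} gives $\norm{\dv\sigma}_\sigma^2\le m(1+2\delta)G$. As $\iota_{\nabla W}\sigma=\dv\sigma-\theta$ and $p\ge32m$, the right side of \eqref{eq:bochner} is at most
\[
\big(\sqrt{p+m}+\sqrt{2m}\big)\sqrt G\norm\theta_\sigma+\norm\theta_\sigma^2
\le\sqrt{2pG}\norm\theta_\sigma+\norm\theta_\sigma^2
\le2\delta G+\Big(\frac{2pm}{\eps}+1\Big)\norm\theta_\sigma^2 .
\]
For the left side, convexity of $V$ gives $\nabla^2W\succeq\kappa P-\beta vv^T$. Hence $S(\nabla^2W)\ge\kappa N-\beta\norm{\iota_v\sigma}_\sigma^2$. We have $\beta\iota_v\sigma=\dv\sigma-\theta-\kappa\iota_{Px}\sigma$, and therefore
\begin{align*}
\beta\norm{\iota_v\sigma}_\sigma^2
&\le\frac{(1+\delta)(1+2\delta)}{1+8\delta}\,G+\frac{2(1+1/\delta)}{\beta}\big(\norm\theta_\sigma^2+\kappa^2R^2N\big)\\
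&\le(1-2\delta)G+\frac{18}{\eps}\norm\theta_\sigma^2+\frac\kappa2N .
\end{align*}
On substituting in \eqref{eq:bochner}, the terms in $G$ cancel. This leaves $\kappa N/2\le(3pm/\eps)\norm\theta_\sigma^2$.

Finally $\sum_i\theta_i^2\le|\theta|^2$, so H\"older's inequality gives $\norm\theta_\sigma^2\le N^{1-2/p}\sup|\theta|^2$. Thus $N^{2/p}\le216\,pmR^2\eps^{-2}\sup|\theta|^2$, and Lemma \ref{lem:moments}(iii) completes the proof.
\end{proof}

To pass from $L^p$ to a pointwise bound we average over homotheties, as in \cite{IL93}. We use only ratios very close to $1$, which avoids an exponential loss.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Normalize $f=V^{-m}$ so that $1\le V\le\Gamma:=(\sup f/\inf f)^{1/m}$. Then $e^\ell=2nD\Gamma/R$ and $\ell>1$. Let $\chi$ be a test form with $|d\chi|\le f$. By Lemma \ref{lem:dual}(i), it suffices to bound $Z(\chi)$.

Choose a smooth convex body $K_1\subset K$ with the support of $\chi$ in its interior. Set $\eps=1/\ell$, and let $p$ be the least even integer that is at least $16n^2\ell$. Then $(1+p)^{km/p}\le C$. Let $V_1$ be a fine mollification of $V$, and put $w=V_1^{-m-\eps}e^{-\kappa|Px|^2/2}$ with $\kappa$ as in Proposition \ref{prop:lp}. Since $\Gamma^\eps\le e$, we have $f/C\le w\le Cf$ on $K_1$. Take $\sigma$ and $\chi'$ from Lemma \ref{lem:hodge}. Then $|\dv_w\sigma|\le C$. As $\sup w/\inf w\le Ce^{n\ell}$, Proposition \ref{prop:lp} gives
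\begin{equation}\label{eq:avg}
\Big(\frac1{\operatorname{vol}K_1}\int_{K_1}|\sigma|^p\Big)^{1/p}\le C(n\ell)^{3/2}R .
\end{equation}

Let $\lambda=1-e^{-\ell}$. For $t\in[\lambda,1]$ and $y\in K_1$, let $H_{t,y}$ be pullback by the map $z\mapsto x$ defined by $z=tx+(1-t)y$. It commutes with $d$ and keeps supports inside $K_1$. On a $j$-form it acts by $(H_{t,y}\psi)(z)=t^{-j}\psi(x)$, and $t^{-j}\le4$. For $x\in K_1$, convexity gives
\[
V(z)\le V(x)+(1-\lambda)\Gamma\le(1+1/n)V(x),\qquad\text{so}\qquad f(x)\le ef(z).
\]
By \eqref{eq:cartan}, $\frac{d}{dt}H_{t,y}\chi=-(d\iota_Y+\iota_Yd)H_{t,y}\chi$, where $Y=(z-y)/t=x-y$. The cycle $Z$ vanishes on the first term, and the second has norm at most $4eDf$. Hence
\begin{equation}\label{eq:move}
Z(\chi)-Z(H_{\lambda,y}\chi)\le4e(1-\lambda)D\,M_f(Z)\le CR\,M_f(Z).
\end{equation}

Let $\bar\chi$ and $\bar\chi'$ be the averages of $H_{\lambda,y}\chi$ and $H_{\lambda,y}\chi'$ over uniform $y\in K_1$. Then $\bar\chi$ is a test form and $d\bar\chi'=d\bar\chi$. For fixed $z$, the random point $x$ has density at most $e^{n\ell}/\operatorname{vol}K_1$. By H\"older's inequality and \eqref{eq:avg},
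\[
|\bar\chi'(z)|\le Cf(z)\big(\E_y\,1_{K_1}(x)|\sigma(x)|^p\big)^{1/p}\le C(n\ell)^{3/2}Rf(z).
\]
Lemma \ref{lem:dual}(ii) now gives $Z(\bar\chi)\le C(n\ell)^{3/2}R\,M_f(Z)$. Adding the average of \eqref{eq:move} proves the theorem.
\end{proof}

\subsection{Lower bounds for isoperimetry}

In both constructions we exhibit a test form and apply Lemma \ref{lem:dual}(i). Let $B$ be the open unit ball of $\R^m$ and $b_m$ its volume. The first example adapts the cone of \cite{CDV09}.

\begin{proof}[Proof of Theorem \ref{thm:limit}(a)]
Put $s=1/T$ and
\[
K=\{(t,y,z)\in\R\times\R^m\times\R^{k-1}:|y|<t<1,\ |z|<T^m\},\qquad
f=\max\{t-s,\,s^{(m+1)/\beta}\}^{-\beta}.
\]
Then $1\le f\le T^{m+1}$, with equality on the right for $t\le s$. The set $K$ has diameter at most $4T^m$ and lies within distance $1$ of $\{t=1,y=0\}$. The disc $Z=K\cap\{t=2s,z=0\}$ has $M_f(Z)=b_m2^ms^{m-\beta}$.

Let $\phi\le2/b_m$ be a smooth probability density with compact support in $B$. Let $h$ be smooth with values in $[0,1]$, supported in $(s/2,1)$ and equal to $1$ on $[s,1/2]$. We can arrange $|h'|\le4T$ on $(s/2,s)$ and $|h'|\le4$ on $(1/2,1)$. Define
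\[
\chi_0=h(t)\phi(y/t)\,d(y_1/t)\wedge\dots\wedge d(y_m/t).
\]
Then $|d\chi_0|=|h'|\phi\,t^{-m}\le2^{m+3}f/b_m$ and $|\chi_0|\le2^{m+2}T^m/b_m$. Let $g(z)\in[0,1]$ be smooth and supported in $\{|z|<T^m\}$, with $g(0)=1$ and $|\nabla g|\le2T^{-m}$. The form $\chi=g\chi_0$ has $Z(\chi)=1$ and $|d\chi|\le2^{m+4}f/b_m$. Thus $\Fill_f(Z)\ge b_m2^{-m-4}$, as required.
\end{proof}

If $K$ has no long directions, the disc must be blocked on all $2k$ sides. We use a different range of scales of $|y|$ for each side.

\begin{proof}[Proof of Theorem \ref{thm:limit}(b)]
Let $Q=(-1,1)^k$, $q=m/\beta>1$ and $\rho_0=64^{-2k}$. Let $a_1,\dots,a_{2k}$ be the coordinate vectors of $\R^k$ and their negatives. For $\rho\in I_j=(64^{-j},64^{1-j}]$ put $c(\rho,z)=1+\langle a_j,z\rangle/2$. On $Q\times B$ define
\[
V(z,y)=\max\Big\{\rho_0^q,\ \sup_{\rho_0<\rho\le1}\big[q\rho^{q-1}|y|-(q-1)\rho^qc(\rho,z)\big]\Big\}.
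\]
This function is convex and Lipschitz, with $\rho_0^q\le V\le q$. So $f_1=V^{-\beta}$ has $\log(\sup f_1/\inf f_1)\le10km$.

We claim that the marginal $F(z)=\int_Bf_1(z,y)\,dy$ has a deep well at the origin. Taking $\rho=|y|$ shows $V(0,y)\ge\max\{\rho_0,|y|\}^q$, whence
\[
F(0)\le mb_m(1/m+2k\log64)\le10k\,mb_m .
\]
If $\norm z_\infty\ge1/2$, choose $j$ with $\langle a_j,z\rangle\ge1/2$, and let $4\cdot64^{-j}<|y|<8\cdot64^{-j}$. With $t=\rho/|y|$, the bracket in the definition of $V$ equals
\[
|y|^qt^{q-1}\big(1+(q-1)(1-ct)\big)\le|y|^q(te^{1-ct})^{q-1}.
\]
If $\rho\in I_j$, then $te^{1-ct}\le1/c\le4/5$. Otherwise $t<1/4$ or $t>8$, and $te^{1-ct}\le te^{1-t/2}<4/5$. Since also $\rho_0<|y|/4$, we get $V\le|y|^q(4/5)^{q-1}$ on this shell. Therefore
\[
F(z)\ge F_*:=mb_m(\log2)(5/4)^{m-\beta}\qquad\text{for }\norm z_\infty\ge1/2 .
\]

Now we make the fibers thin. Let $K=Q\times\delta B$, $f(z,y)=f_1(z,y/\delta)$ and $Z=\{0\}\times\delta B$, so that $M_f(Z)=\delta^mF(0)$.

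By smoothing $f_1$, cutting off near $\partial B$ and normalizing, choose a smooth $\phi$ on $\bar Q\times B$ with $0\le\phi\le3f_1/(2F)$ and $\int\phi(z,y)\,dy=1$. We take its support in $y$ inside a fixed compact subset of $B$. The Poincar\'e lemma with compact supports gives an $(m-1)$-form $\eta$ in the variables $y$, smooth in $z$, with $d_y\eta=(\phi(z,y)-\phi(0,y))\,dy$. The form $\phi(0,y)\,dy+d\eta$ is closed. It equals $\phi\,dy$ plus terms having only $m-1$ factors $dy_j$. So its pullback to $K$ is
\[
\Phi=\delta^{-m}\big(\phi(z,y/\delta)\,dy+O(\delta)\big).
\]
For small $\delta$ we thus have $|\Phi|\le2\delta^{-m}f/F$, and also $D\le3\sqrt k$.

Let $g$ be smooth with compact support in $Q$, equal to $1$ on $[-1/2,1/2]^k$, with $|\nabla g|\le3$. The test form $\chi=g\Phi$ has $Z(\chi)=1$ and $|d\chi|=|dg\wedge\Phi|\le6\delta^{-m}f/F_*$. Hence
\[
\frac{\Fill_f(Z)}{M_f(Z)}\ge\frac{F_*}{6F(0)}\ge\frac{(5/4)^{m-\beta}}{90k}\ge\frac{(5/4)^{m-\beta}}{300k^{3/2}}\,D .\qedhere
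\]
\end{proof}

\section{Cauchy densities and bounds independent of the dimension}

We now prove Theorem \ref{thm:cauchy}. Throughout this section $V$ is smooth, positive and convex on $K_1$, we have $|Px|\le R$ there, and
\[
\beta=m+1+\eps,\qquad\kappa=\frac{\eps}{4R^2},\qquad w=e^{-W}=V^{-\beta}e^{-\kappa|Px|^2/2},\qquad v=\frac{\nabla V}{V}.
\]
We write $\norm\alpha=\sup_{K_1}|\alpha|$. Consider the operator
\[
\cL\alpha=d(V^2\dv_w\alpha)+V^2\dv_wd\alpha ,
\]
which commutes with $d$. The factor $V^2$ corresponds to the reparametrization used for hypersurfaces in \cite{Wyl17}. By \eqref{eq:cartan},
\begin{equation}\label{eq:L}
V^{-2}\cL\alpha=\Delta\alpha+2v\wedge\dv\alpha-\partial_{\nabla W}\alpha-(\nabla^2W+2\nabla Wv^T)_*\alpha .
\end{equation}

\subsection{A maximum principle}

We use Bernstein's device of estimating a form together with its differential. For the heat flow on forms, related derivative estimates follow from the formulas of Elworthy and Li \cite{EL94}. Add a coordinate $x_0$, with unit vector $e_0$, on which nothing depends. A $k$-form $\omega$ and a $(k-1)$-form $\alpha$ then combine into the $k$-form $\Omega=\omega+e_0\wedge\alpha$. Formula \eqref{eq:L} holds in $\R^{n+1}$, and $\cL\Omega=\cL\omega+e_0\wedge\cL\alpha$.

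\begin{lemma}\label{lem:max}
Let $\omega$ and $\alpha$ be admissible. Suppose $U=\norm\Omega>0$ is attained at $x$ on an orthonormal $k$-tuple $\xi$ spanning $E\subseteq\R^{n+1}$. Then, at $x$,
\[
V^{-2}\cL\Omega(\xi)\le-\frac{d\alpha(\xi)^2}{kU}-U\Big(\frac\eps2|v_E|^2+\kappa\tr_EP-\frac\kappa2\Big).
\]
Here $\tr_E$ is the trace on $E$. If $\alpha=0$, then $\tr_EP\ge1$.
\end{lemma}

\begin{proof}
Complete $\xi=(e_1,\dots,e_k)$ to an orthonormal basis of $\R^{n+1}$ by $m+1$ vectors $e_a$. Define $u$ and $u_{ia}$ from $\Omega$ as in Section 3. Maximality in the basis gives $u_{ia}=0$. Hence $(A_*\Omega)(\xi)=U\tr_EA$ for every matrix $A$.

We claim that $u$, as a function of the point and the basis, has zero gradient and nonpositive Hessian at the maximum. This is clear if $x$ is interior. If $x\in\partial K_1$, then $\iota_\nu\Omega=0$ forces $E\perp\nu$. So \eqref{eq:bdry} gives $\partial_\nu u=-U\tr_E\nabla\nu\le0$, while maximality gives $\partial_\nu u\ge0$. The gradient therefore vanishes. The Hessian is nonpositive on an open half-space of directions, and hence on all directions.

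Now move the point along $e_a$ while rotating the direction of $v_E$ toward $e_a$ at speed $|v_E|$. This gives
\[
\partial_a^2u+2\sum_iv_i\partial_au_{ia}\le|v_E|^2U .
\]
Next let $e_0^\perp$ be the component of $e_0$ normal to $E$, and let $c\in\R$. Move along $e_i$ while rotating $e_i$ toward $e_0^\perp$ at speed $c|e_0^\perp|$. Since $\alpha=\iota_{e_0}\Omega$ and $\partial_iu=0$, equation \eqref{eq:comp} identifies the mixed term, and
\[
\partial_i^2u+2c\,\partial_i\alpha_i\le c^2U .
\]
Sum these inequalities, note that $\sum_i\partial_i\alpha_i=d\alpha(\xi)$, and take $c=d\alpha(\xi)/(kU)$. The result is
\[
(\Delta\Omega+2v\wedge\dv\Omega)(\xi)\le(m+1)|v_E|^2U-\frac{d\alpha(\xi)^2}{kU}.
\]
Convexity of $V$ gives
\[
\tr_E(\nabla^2W+2\nabla Wv^T)\ge\beta|v_E|^2+\kappa\tr_EP-2\kappa R|v_E| ,
\]
and $2\kappa R|v_E|\le\frac\eps2|v_E|^2+\frac\kappa2$. Substituting in \eqref{eq:L} proves the inequality. If $\alpha=0$, then $E\subseteq\R^n$. It meets the range of $P$ in at least a line, because $k+(m+1)>n$.
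\end{proof}

\subsection{Filling cycles}

\begin{lemma}\label{lem:res}
For $\mu\ge\kappa$ and a smooth $(k-1)$-form $h$, there is a unique admissible $\gamma$ with $\cL\gamma=V^2(\mu\gamma+h)$. It satisfies
\[
\norm\gamma\le\frac{2\norm h}{\mu},\qquad
\norm{d\gamma}\le\frac{\norm{dh}}{4\mu}+16\sqrt{\frac k{\eps\mu}}\norm h .
\]
\end{lemma}

\begin{proof}
For any solution, Lemma \ref{lem:max} with $\Omega=e_0\wedge\gamma$ gives $\mu\norm\gamma-\norm h\le\kappa\norm\gamma/2$. This proves the first bound and uniqueness. Existence follows because the index is zero.

Now take $\Omega=d\gamma+s\,e_0\wedge\gamma$ with $s=4\sqrt{k\mu}$, so that $\norm{d\gamma}\le U$. We have
\[
V^{-2}\cL\Omega=\mu\Omega+dh+s\,e_0\wedge h+2v\wedge(\mu\gamma+h),
\]
and $\norm{\mu\gamma+h}\le3\norm h$. Lemma \ref{lem:max} gives
\[
\frac{s^2d\gamma(\xi)^2}{kU}+\frac{\mu U}2
\le\norm{dh}+s\norm h+6|v_E|\norm h-\frac{\eps U}2|v_E|^2
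\le\norm{dh}+s\norm h+\frac{18\norm h^2}{\eps U}.
\]
We may assume $U>16\sqrt{k/(\eps\mu)}\norm h$. Then the last term is at most $\mu U/2$. Also $s\norm\gamma\le U/2$, so $d\gamma(\xi)\ge U/2$. We obtain $4\mu U\le\norm{dh}+s\norm h$, which implies the second bound.
\end{proof}

\begin{prop}\label{prop:sup}
Every closed admissible $k$-form satisfies $\norm\sigma\le C\sqrt k\,\eps^{-1}R\norm{\dv_w\sigma}$.
\end{prop}

\begin{proof}
Let $\theta=\dv_w\sigma$, and let $\gamma_\mu$ be the solution in Lemma \ref{lem:res} with $h=\theta$. We first remove the term $\norm{d\theta}$ from the bound on $d\gamma_\mu$. The difference $\gamma_\mu-\gamma_{2\mu}$ solves the equation with parameter $\mu$ and $h=-\mu\gamma_{2\mu}$, for which $\norm h\le\norm\theta$. Therefore
\[
\norm{d\gamma_\mu}\le\frac54\norm{d\gamma_{2\mu}}+16\sqrt{\frac k{\eps\mu}}\norm\theta .
\]
Lemma \ref{lem:res} also shows that $\norm{d\gamma_\mu}=O(\mu^{-1/2})$ as $\mu\to\infty$, for fixed $\theta$. Since $5/4<\sqrt2$, we can iterate. For $\gamma=\gamma_\kappa$ this gives $\norm{d\gamma}\le140\sqrt{k/(\eps\kappa)}\norm\theta$.

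The remainder $\omega=\sigma-d\gamma$ is admissible. From $\cL\sigma=d(V^2\theta)$ we get $V^{-2}\cL\omega=-\kappa(d\gamma+2v\wedge\gamma)$. If $U=\norm\omega>0$, apply Lemma \ref{lem:max} with $\alpha=0$, and use $\kappa\norm\gamma\le2\norm\theta$:
\[
\frac{\kappa U}2\le\kappa\norm{d\gamma}+4|v_E|\norm\theta-\frac{\eps U}2|v_E|^2\le\kappa\norm{d\gamma}+\frac{8\norm\theta^2}{\eps U}.
\]
Hence $U\le2\norm{d\gamma}+4\norm\theta/\sqrt{\eps\kappa}$. As $\sqrt{\eps\kappa}=\eps/(2R)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cauchy}]
Let $\chi$ be a test form with $|d\chi|\le f$. Choose a smooth convex body $K_1\subset K$ with the support of $\chi$ in its interior. Let $V$ be a fine mollification of $f^{-1/\beta}$, so that $f/2\le w\le2f$ on $K_1$. The forms of Lemma \ref{lem:hodge} then satisfy $\norm{\dv_w\sigma}\le2$. Proposition \ref{prop:sup} gives $|\chi'|\le C\sqrt k\,\eps^{-1}Rf$, and the two parts of Lemma \ref{lem:dual} finish the proof.
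\end{proof}

\subsection{Discussion}

Three questions remain. The first is whether the dependence on $\ell$ can be removed for $m\le\beta\le m+1$, as Theorem \ref{thm:cdv} does for hypersurfaces. The argument of Section 4 does not reach this range, because it uses a maximum principle in degree $k-1$. The second concerns coefficients: our fillings are real chains, and duality gives no information about integral or mod $2$ fillings. The third concerns the weaker inequality with $D$ in place of $R$, when $k\ge2$. Our theorems locate the threshold for a polynomial bound between $m-C\log n$ and $m$. We do not know whether, in these codimensions, a bound depending only on $n$ holds for every quasi-concave density.

\end{document}
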